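# LOCALLY OPTIMAL CURVES WITHOUT MULTIPLIERS: A SHARP DENSITY THEOREM FOR GEODESICS IN FREE CARNOT GROUPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how strongly an admissible curve of a distribution is constrained by the optimality of its short arcs, and we answer the question for the free Carnot group of rank $r\ge2$ and step $s$. Suppose that $s\ge5$, or that $s=4$ and $r\ge3$. Then all admissible curves can be deformed simultaneously, continuously in the $H^1$ topology and with fixed end points, so that at every positive time they are geodesics (locally shortest curves) with no Lagrange multiplier, normal or abnormal. One deformation serves for all smooth metrics. Consequently the geodesics between two points form a dense contractible subset of the path space and have every length exceeding the distance. For $s\ge11$ the deformed curves can be taken $C^\infty$. For all other $(r,s)$ and left-invariant metrics, every geodesic has a multiplier and the geodesics are nowhere dense.

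KEY WORDS & PHRASES: *Lagrange multiplier rule, Restricted variational problem, Sub-Riemannian geodesics, Carnot groups, Homotopy principle*

## 1. INTRODUCTION

This paper concerns the passage from local to global in the variational problem restricted by a distribution. BUS [1982, Proposition 3.4] breaks such a problem into problems on overlapping subintervals. He applies this to unrestricted stationarity and to formal stationarity, that is, to the existence of a multiplier. That leaves stationarity and optimality with respect to the admissible curves themselves. We ask: *if all short arcs of an admissible curve are optimal, does the curve satisfy a multiplier rule, and if not, what can it look like?*

For length on a free Carnot group of rank $r\ge2$ and step $s$ there are two opposite answers.

If $s\le3$ or $(r,s)=(2,4)$, and the metric is left-invariant, then the rule holds and geodesics are nowhere dense among admissible curves (Theorem 5.5).

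In all other cases, geodesics without any multiplier approximate every admissible curve in $H^1$, with the same end points and continuously in families (Theorem 5.3). The approximating curves do not depend on the metric. For $s\ge11$ they can be chosen smooth, so loss of regularity is not the cause. In that range we also show that restricted stationarity for a 1-form is a local property only if the action depends on the end points alone (Theorem 6.1).

Shortest curves with only abnormal multipliers were found by MONTGOMERY [1994] and LIU & SUSSMANN [1995], and isolated admissible curves were studied by BRYANT & HSU [1993]. Branching of geodesics was found by MIETTON & RIZZI [2020]. CHITOUR et al. [2025] gave a nonsmooth shortest curve, and ROSSI, SCHIAVONI PIAZZA & SOCIONOVO [2026] obtained interior singularities and branching in Carnot groups.

The closest work is CAVALLUCCI, LE DONNE & NICOLUSSI GOLO [2026]. It contains a $C^{1,1/2}$ shortest curve in rank 2 and step 5 and, in another structure, a shortest junction of two parabolas. BOAROTTO, PADDEU & SOCIONOVO [2026] give a minimality criterion for such junctions in a class of three-dimensional structures. These papers study individual curves, each of which has a multiplier. Our subject is the set of all geodesics, and we know of no earlier density theorem for it.

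Several of our tools are borrowed. Section 3 follows the comparison method of Liu and Sussmann. The squared relation between position and area in Section 4 is the device of Cavallucci, Le Donne and Nicolussi Golo. The continuous correction of end points by commutators is standard; see BOAROTTO & LERARIO [2017]. The regularity arguments in Theorem 5.5 come from LEONARDI & MONTI [2008], TAN & YANG [2013] and LE DONNE et al. [2013].

We write $\|\cdot\|$ for the $L^2$ norm in the time variable and $\|\cdot\|_1$ for the $L^1$ norm. Along a curve, $\int f\,dy$ means $\int f\dot y\,dt$. Metrics and forms are $C^\infty$.

## 2. THE RESTRICTED VARIATIONAL PROBLEM

Let $V=\mathbb R^r$, $r\ge2$, have basis $e_1,\dots,e_r$. Let $\mathfrak g$ be the free nilpotent Lie algebra of step $s$ on $V$, let $G$ be its simply connected group, and let $S$ be the left-invariant distribution defined by $V$. We realize $G$ in the truncated tensor algebra $\bigoplus_{k\le s}V^{\otimes k}$. The component of degree one is denoted by $\pi:G\to V$. The dilation $D_a$ multiplies the component of degree $k$ by $a^k$.

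An *admissible curve* is a solution of $\dot q=qu$, where the *control* $u$ is square integrable with values in $V$. Its projection $c=\pi q$ satisfies $\dot c=u$. Put $\mathcal U=L^2([0,1],V)$, and let $\mathrm{End}(u)$ be the end point of the curve with control $u$ which starts at $1\in G$. The admissible curves from $p$ to $p'$, with the $H^1$ topology, form the space
$$\Omega(p,p')=\mathrm{End}^{-1}(p^{-1}p')\subset\mathcal U .$$

**DEFINITION 2.1.** A function on $G$ has *weight at most* $d\le s$ if it is a linear function of the components of degrees $0,\dots,d$.

By the shuffle identity (REUTENAUER [1993]), weights add under multiplication as long as the sum is at most $s$. Let $F$ have weight at most $d\le s-1$, and let $y$ be an affine function on $V$. The equation $\dot q=qu$ shows that there is a function of weight at most $d+1$ whose differential along every admissible curve is $F\,dy$. We call it a *primitive* of $F\,dy$; any constant may be added to it. In particular,

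(2.1) *if $F$ has weight at most $s-1$, then $\int F\,dy$ along an admissible curve depends only on the end points.*

A *metric* on $S$ is a smooth family of inner products $\langle\cdot,\cdot\rangle_p$ on $V$, $p\in G$. It need not be left-invariant.

**DEFINITION 2.2.** Parametrize a nonconstant admissible curve by arc length.

(i) It is a *geodesic* if every parameter value has a neighbourhood on which the curve is shortest among the admissible curves with the same end points.

(ii) It is *regular* if the differential of the end point map at its control is onto, and *abnormal* otherwise.

(iii) It is *normal* if the differential of the energy equals $\lambda\circ d\,\mathrm{End}$ for some covector $\lambda$, the *multiplier*.

(iv) It is an *extremal* if it is normal or abnormal.

We use these terms for every parametrization of the curve.

The following facts can be found in AGRACHEV, BARILARI & BOSCAIN [2020]. The map $\mathrm{End}$ is smooth and onto, and it has regular points. Regularity is preserved by reparametrization, left translation and dilation. A curve with a regular subarc is regular. Shortest curves are extremals. Normal curves are the projections of the trajectories of a smooth autonomous Hamiltonian system, and the value of such a trajectory at the end of a subarc is a multiplier for that subarc.

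For a left-invariant metric, normal curves are analytic. In that case a curve is an extremal if and only if there is a nonzero pair $(\nu,\lambda)\in\mathbb R\times\mathfrak g^*$ with

$$\nu\langle u(t),v\rangle=|u(t)|\,\lambda(\mathrm{Ad}_{q(t)}v)\qquad\text{for all }v\in V\text{ and almost all }t. \tag{2.2}$$

**REMARK 2.3.** Multipliers on overlapping intervals need not agree when the overlap is abnormal. This already affects the assertion about formal stationarity in BUS [1982, Proposition 3.4]. On $\mathbb R^3$ take the restriction $dz=x^2dy$ and the action $\int\chi(y)x^2dy$, where $\chi=0$ for $y\le-1$ and $\chi=1$ for $y\ge1$. The multiplier rule reads $(\chi(y)-\lambda)x=0$, with $\lambda$ constant. Consider an admissible curve $x=\varphi(y)$, $|y|\le2$, where $\varphi$ is smooth and vanishes exactly on $[-1,1]$. It satisfies the rule on $[-2,1]$ and on $[-1,2]$, but not on $[-2,2]$.

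## 3. STIFF CURVES

We first isolate a property which involves no cost function and which implies local optimality.

Let $(y,x)=(y,x_1,\dots,x_{r-1})$ be affine coordinates on $V$. Let $\Gamma(y)$ be an admissible curve, defined for $y$ near $0$, with projection
$$\gamma(y)=(y,\varphi(y)),\qquad \varphi\in C^{1,1}.$$
Fix $K\ge1$ and a small $\varepsilon>0$. A *competitor* is an admissible curve $q:[0,\ell]\to G$ with $\ell\le\varepsilon$ and $|\dot c|\le K$ whose end points lie on $\Gamma([-\varepsilon,\varepsilon])$. Write $c(t)=(y(t),x(t))$ and put

$$h=x-\varphi(y),\qquad Z=\{t:\dot y(t)<1/K\},\qquad \delta^2=\|\dot h\|^2+\operatorname{meas}Z. \tag{3.1}$$

**DEFINITION 3.1.** The curve $\Gamma$ is *stiff at* $0$ if for every $K$ there are $C,\varepsilon>0$ such that all competitors satisfy $\|h\|\le C\delta^2$. An admissible curve is *stiff* if, near each parameter value, it is a reparametrized arc of such a $\Gamma$, with that value corresponding to $y=0$.

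Constants implied by $\lesssim$ and $O(\cdot)$ may depend on $\Gamma$, $K$ and the cost, but not on the competitor or on small $\varepsilon$. Thus $\delta\lesssim1$, and $\|h\|\le\delta$ because $h(0)=0$.

The curve $t\mapsto\Gamma(y(t))$ is admissible and has the same end points as $q$. For a function $F$ on $G$ put
$$\Delta F(t)=F(q(t))-F(\Gamma(y(t))).$$
This vanishes at $t=0$ and at $t=\ell$. If $A_i$ is a primitive of $x_i\,dy$, then $H_i=\Delta A_i$ satisfies $\dot H_i=h_i\dot y$.

**LEMMA 3.2.** *Every competitor has the following properties.*

(i) *Let $f$ be Lipschitz, with $f(0)=0$ and $\|\dot f\|\lesssim\delta$. Then*
$$\|f\|^2\le2K\int f^2dy+O(\delta^6).$$
*If moreover $\int f^2dy=0$, then $\|f\|\lesssim\delta^3$ and $\sup|f|\lesssim\delta^2$.*

(ii) $\|h_i\|^2\lesssim\delta\|H_i\|+\delta^6$.

(iii) $\|q-\Gamma\circ y\|_1\lesssim\|h\|_1$.

(iv) *If $s\ge3$ and $\varphi_i=0$, then $\|h_i\|\lesssim\delta^3$.*

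PROOF. (i) We have $\sup f^2\le2\|f\|\|\dot f\|\lesssim\delta\|f\|$. The function $1-K\dot y$ is bounded, and it is nonpositive outside $Z$. Hence
$$\|f\|^2-K\int f^2dy\le C\delta^3\|f\|\le\tfrac12\|f\|^2+\tfrac12C^2\delta^6 .$$
The assertions follow.

(ii) Apply (i) to $h_i$, and use $\int h_i^2dy=\int h_i\,dH_i=-\int H_i\dot h_i\,dt$.

(iii) Put $\bar q=\Gamma\circ y$ and $\xi=(0,h)\in V$. In the tensor algebra, $\frac d{dt}(q\bar q^{-1})=q\dot\xi\bar q^{-1}$. The curves $q$ and $\bar q^{-1}$ are bounded and have bounded derivatives. Integration by parts gives $|q(t)-\bar q(t)|\lesssim|h(t)|+\|h\|_1$.

(iv) By (2.1), $\int x_i^2dy$ has the same value along $q$ as along $\Gamma$, namely zero. Apply (i). □

A smooth admissible curve is *stationary* for a 1-form $\alpha$ if $\int\alpha$ has derivative zero along every smooth variation through admissible curves with the same end points. This is stationarity under restriction in the sense of BUS [1982, Definition 3.2].

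**PROPOSITION 3.3.** *Let $\Gamma$ be stiff at $0$.*

(i) *For every metric on $S$, every arc of $\Gamma$ sufficiently near $y=0$ is the unique shortest curve between its end points, up to parametrization.*

(ii) *If $\Gamma$ is smooth, every arc sufficiently near $y=0$ is stationary for every 1-form.*

*In particular, a stiff curve is a geodesic for every metric.*

PROOF. (i) Let the arc have length $L$. Let $q$ be an admissible curve with the same end points and length $\ell\le L$, parametrized by arc length. If the arc is sufficiently near $0$, then $q$ stays in a fixed compact neighbourhood of $\Gamma(0)$.

Write $\langle\cdot,\cdot\rangle_y$ for the inner product at $\Gamma(y)$, and put $T(y)=\gamma'(y)/|\gamma'(y)|_y$. Choose $K$, independently of the arc, such that $|\dot c|\le K$ and the first component of $T$ is at least $2/K$. For arcs sufficiently near $0$, the curve $q$ is then a competitor.

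By Lemma 3.2(iii),
$$\int|\dot c|_{y(t)}^2\,dt=\ell+O(\|h\|_1).$$
Furthermore $\dot c=\gamma'(y)\dot y+(0,\dot h)$, and the covector $\langle T(y),\cdot\rangle_y$ is Lipschitz in $y$. Integrating the term in $\dot h$ by parts gives
$$\int\langle T(y),\dot c\rangle_y\,dt=L+O(\|h\|_1).$$
Therefore

$$\int|\dot c-T(y)|_y^2\,dt=2(\ell-L)+O(\|h\|_1)\lesssim\|h\|_1. \tag{3.2}$$

The linear map $(a,b)\mapsto b-\varphi'(y)a$ sends $\dot c$ to $\dot h$ and $T(y)$ to zero. On $Z$, the first components of $\dot c$ and $T(y)$ differ by at least $1/K$. So $\delta^2$ is at most a constant times the left side of (3.2). By stiffness,
$$\delta^2\lesssim\|h\|_1\le\ell^{1/2}\|h\|\lesssim L^{1/2}\delta^2 .$$
For small $L$ this forces $\delta=0$. Then $h=0$ and $y(t)$ is increasing, so $q$ is a reparametrization of the arc.

(ii) Parametrize the arc by $y$, and fix $K>2\sup|\gamma'|$. Let $q_\rho$ be a smooth admissible variation with fixed end points. For small $\rho$ it is a competitor with $Z=\emptyset$ and $\delta=O(\rho)$. Stiffness and Lemma 3.2(iii) give $\|q_\rho-\Gamma\circ y_\rho\|_1=O(\rho^2)$.

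Apply Stokes' theorem to the straight homotopy between these two curves in a chart. It shows that their actions differ by $O(\rho^2)$. The action of $\Gamma\circ y_\rho$ does not depend on $\rho$. □

## 4. ROUNDED POLYGONS AND SPLINES

We need stiff curves along which one piece can be continued by an unrelated one. The first criterion concerns plane curves which satisfy a linear differential equation, possibly at a singular point of that equation.

**PROPOSITION 4.1.** *Let $\varphi=(\varphi_1,0,\dots,0)$, let $d\ge2$, and let $s\ge2d+1$. Put $F_0=x_1$, and let $F_j$ be a primitive of $F_{j-1}dy$. Suppose that*
$$P=k(y)+\sum_{j=0}^{d-1}k_j(y)F_j$$
*vanishes on $\Gamma$, where $k$ and the $k_j$ are polynomials with $\deg k\le d$ and $\deg k_j\le d-1-j$. If $k_0(0)\ne0$ or $2k_1(0)\ne k_0'(0)$, then $\Gamma$ is stiff at $0$.*

PROOF. By Lemma 3.2(iv) it suffices to estimate $h_1$. Put $f_j=\Delta F_j$, so that $f_0=h_1$ and $f_1=H_1$. Since $\dot f_{j+1}=f_j\dot y$, we have

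$$\|f_{j+1}\|\le K\varepsilon\|f_j\|. \tag{4.1}$$

The function $f=P\circ q=\sum k_j(y)f_j$ satisfies $\|\dot f\|\lesssim\delta$. As $P^2$ has weight at most $2d\le s-1$, (2.1) gives $\int f^2dy=0$. Hence $\|f\|\lesssim\delta^3$.

If $k_0(0)\ne0$, then (4.1) gives $\|h_1\|\lesssim\|f\|\lesssim\delta^3$ for small $\varepsilon$.

In the other case put $m=k_1(0)-\frac12k_0'(0)\ne0$. Integration by parts gives $\int k_0f_0f_1\,dy=-\frac12\int k_0'f_1^2\,dy$. Together with (4.1) and $|y|\lesssim\varepsilon$, this yields
$$m\int f_1^2\,dy=\int ff_1\,dy+O(\varepsilon\|f_1\|^2).$$
By Lemma 3.2(i),
$$\|f_1\|^2\lesssim\delta^3\|f_1\|+\varepsilon\|f_1\|^2+\delta^6 .$$
So $\|H_1\|\lesssim\delta^3$ for small $\varepsilon$, and Lemma 3.2(ii) gives $\|h_1\|\lesssim\delta^2$. □

In step four this criterion is not available, and we use a third direction instead. Put $y_+=\max(y,0)$ and $y_-=\min(y,0)$. The proof of the next proposition is a computation, which is given in the Appendix.

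**PROPOSITION 4.2.** *Let $r\ge3$ and $s\ge4$. If $\varphi=(y^2,0,\dots,0)$ or $\varphi=(y_+^2,y_-^2,0,\dots,0)$, then $\Gamma$ is stiff at $0$.*

We use two *profiles* $\chi:\mathbb R\to[0,1]$, both equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. On $(0,1)$, the *linear* profile is $\chi(t)=t$. The *smooth* profile has $\chi'(t)$ proportional to $\exp(-1/(t(1-t)))$ there.

**DEFINITION 4.3.** (i) A control is a *rounded polygon* with profile $\chi$ if its domain is divided into an odd number of intervals with the following properties. On each odd-numbered interval it is a nonzero constant. On each even-numbered interval $[t_0,t_0+a]$ it equals
$$v+\chi\Big(\frac{t-t_0}{a}\Big)(v'-v),$$
where $v,v'$ are the adjacent constants and are linearly independent. It is *normalized* if its first and last values are $e_1$.

(ii) A control $u$ is a *spline* if it is continuous and piecewise affine, if $u,\dot u$ are linearly independent on each piece, and if $u(t),\dot u(t-),\dot u(t+)$ are linearly independent at each interior knot. It is *normalized* if $u=e_1$ at both ends, $\dot u\in\mathbb Re_2$ on the first piece, and $\dot u\in\mathbb Re_3$ on the last piece.

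All these controls are Lipschitz and nowhere zero. Rounded polygons with the smooth profile are $C^\infty$.

**PROPOSITION 4.4.** *The following controls give stiff curves:*

(a) *splines, if $r\ge3$ and $s\ge4$;*

(b) *rounded polygons with the linear profile, if $s\ge5$;*

(c) *rounded polygons with the smooth profile, if $s\ge11$.*

PROOF. Prolong the first and last pieces slightly. In cases (a) and (b), near any $t_0$,
$$c(t_0+y)=c(t_0)+y\,u(t_0)+\tfrac12y_+^2\,\dot u(t_0+)+\tfrac12y_-^2\,\dot u(t_0-).$$

In case (a), suitable affine coordinates give one of the two curves of Proposition 4.2.

In case (b), they give a plane curve with $\varphi_1=a_+y_+^2+a_-y_-^2$ for some constants $a_\pm$. Choose $F_1$ to vanish at $\Gamma(0)$. Then $P=yF_0-3F_1$ vanishes on $\Gamma$, and Proposition 4.1 applies with $d=2$.

In case (c), the interior points of straight pieces are covered by Lemma 3.2(iv). Near an even-numbered interval, use $av$ and $a(v'-v)$ as the first two basis vectors. We obtain a plane curve with $\varphi_1'=\chi$. With $\kappa=y^2(1-y)^2$ and $\mu=1-2y$, we have
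$$\kappa\varphi_1'''-\mu\varphi_1''=0$$
on a neighbourhood of $[0,1]$. By Leibniz' rule, the left side is the third derivative along $\Gamma$ of
$$\kappa F_0-(3\kappa'+\mu)F_1+(6\kappa''+3\mu')F_2-10\kappa'''F_3+15\kappa''''F_4 .$$
Subtracting a polynomial in $y$ of degree at most two, we get a function $P$ as in Proposition 4.1, with $d=5$. At the zeros of $k_0=\kappa$ we have $k_0'=0$ and $k_1=\pm1$. So that proposition applies at every point, after a translation of $y$. □

## 5. THE GEODESIC PROBLEM

Up to Corollary 5.4 we assume that

$$s\ge5,\qquad\text{or}\qquad s=4\ \text{ and }\ r\ge3. \tag{5.1}$$

Fix one of the classes in Proposition 4.4 whose hypothesis is satisfied. A *block* is a normalized control of that class on $[0,1]$.

It is convenient to allow controls of any duration $T\ge0$. We regard them as pairs $(T,u)$ in $[0,\infty)\times L^2([0,\infty),V)$ with $u=0$ after time $T$, and we extend $\mathrm{End}$ to them. We use three continuous operations.

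- The concatenation $u*u'$ satisfies $\mathrm{End}(u*u')=\mathrm{End}(u)\,\mathrm{End}(u')$.
- For $a\ge0$, the control $u^a(t)=u(t/a)$ has duration $aT$ and describes the curve dilated by $D_a$. It is empty for $a=0$.
- For $T>0$, the control $[u](t)=Tu(Tt)$ belongs to $\mathcal U$ and describes the same curve in unit time.

A nonempty finite concatenation of dilated blocks is again a normalized control of the chosen class. This is the purpose of the normalization.

**LEMMA 5.1.** *Blocks are dense in $\mathcal U$. Every element of $G$ is the end point of a regular block.*

PROOF. Consider the controls given by the formulas of Definition 4.3 on a subdivision into equal intervals, with successive constants or nodal values $v_0,\dots,v_N$, where $N\ge5$. Fix $v_0=v_N=e_1$. For splines fix also $v_1=e_1+e_2$ and $v_{N-1}=e_1+e_3$. As the other values vary freely, we obtain a finite-dimensional affine space $\mathcal A_N\subset\mathcal U$, with direction space $W_N$.

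An element of $\mathcal A_N$ is a block if any two consecutive $v_j$ are independent, or any three in the case of splines. This holds on an open dense subset of $\mathcal A_N$. The distances from any $u\in\mathcal U$ to $\mathcal A_N$ and to $W_N$ tend to zero, as one checks first for continuous $u$. Thus blocks are dense.

Choose $u$ and $w_1,\dots,w_n$ in $\mathcal U$ such that the vectors $d_u\mathrm{End}(w_i)$ form a basis. Approximate $u$ in the open dense subset of $\mathcal A_N$, and the $w_i$ in $W_N$. We find a block at which $\mathrm{End}|_{\mathcal A_N}$ is a submersion. So the end points of regular blocks contain a nonempty open set $O$.

The end points of all blocks are dense in $G$. Given $g$, we can therefore choose a block $b$ with $\mathrm{End}(b)^{-1}D_2g\in O$. Let $b'$ be a regular block with this end point. Then $b^{1/2}*(b')^{1/2}$ is a regular block ending at $g$. □

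**LEMMA 5.2.** *There is a control $\sigma(g)$, depending continuously on $g\in G$, which is a finite concatenation of dilated blocks and ends at $g$. The control $\sigma(1)$ is empty.*

PROOF. Choose a basis $Y_1,\dots,Y_n$ of $\mathfrak g$ consisting of iterated brackets of the $e_i$, ordered by length. If $Y_j=[e_{i_1},[\dots,e_{i_d}]]$, let $C_j(a)$ be the corresponding group commutator of
$$\exp(\operatorname{sgn}(a)|a|^{1/d}e_{i_1}),\ \exp(|a|^{1/d}e_{i_2}),\ \dots,\ \exp(|a|^{1/d}e_{i_d}).$$
Its logarithm is $aY_j$ plus longer brackets. So the $j$-th exponential coordinate of $C_1(a_1)\cdots C_n(a_n)$ is $a_j$ plus a continuous function of $a_1,\dots,a_{j-1}$. This product is therefore a homeomorphism $\mathbb R^n\to G$. Expanding the commutators, we get
$$g=\exp(t_1(g)e_{j_1})\cdots\exp(t_M(g)e_{j_M}),$$
with fixed indices and continuous functions $t_k$ which vanish at $1$.

By Lemma 5.1 there are blocks ending at $\exp(\pm e_i)$. Replace the $k$-th factor by the block with index $j_k$ and the sign of $t_k(g)$, dilated by $|t_k(g)|$. This is continuous also where $t_k$ vanishes. □

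We now come to the main result.

**THEOREM 5.3.** *Assume (5.1). There is a continuous map $\Phi:[0,1]\times\mathcal U\to\mathcal U$ with the following properties.*

(i) *$\Phi(0,u)=u$, and $\mathrm{End}\,\Phi(\tau,u)=\mathrm{End}(u)$ for all $\tau$.*

(ii) *For $\tau>0$ and for every metric on $S$, the curve with control $\Phi(\tau,u)$ and any initial point is a geodesic which is neither normal nor abnormal.*

(iii) *For $\tau>0$ the control $\Phi(\tau,u)$ is Lipschitz and nowhere zero. If $s\ge11$, then $\Phi$ can be chosen so that this control is $C^\infty$.*

PROOF. We first approximate constant controls. By Lemma 5.1, the open sets $\{(\tau,v):\|b-v\|<\tau\}$, where $b$ runs over the blocks, cover $(0,1]\times V$. Take a locally finite partition of unity $\rho_1,\rho_2,\dots$ subordinate to this cover, with corresponding blocks $b_1,b_2,\dots$. Put
$$\beta(\tau,v)=b_1^{\rho_1(\tau,v)}*b_2^{\rho_2(\tau,v)}*\cdots .$$
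This is a block which depends continuously on $(\tau,v)$, and

$$\|\beta(\tau,v)-v\|^2=\sum_j\rho_j(\tau,v)\,\|b_j-v\|^2<\tau^2. \tag{5.2}$$

Now let $u\in\mathcal U$, extended by zero. Let $\bar u_k$ be its mean over $[k\tau,(k+1)\tau]$, and let $a_k$ be the length of the part of this interval which lies in $[0,1]$. The block
$$\Psi(\tau,u)=\beta(\tau,\bar u_0)^{a_0}*\beta(\tau,\bar u_1)^{a_1}*\cdots$$
depends continuously on $(\tau,u)$ for $\tau>0$. By (5.2) it is within $\tau$ of the step function on $[0,1]$ with values $\bar u_k$. The operators which assign this step function to $u$ are linear contractions, and they tend strongly to the identity as $\tau\to0$. Hence $\Psi$ extends continuously by $\Psi(0,u)=u$.

Choose a regular block $b_0$ with $\mathrm{End}(b_0)=1$, and define

$$\Phi(\tau,u)=\Big[\,\Psi(\tau,u)*b_0^{\tau}*b_0^{\tau}*b_0^{2\tau}*\sigma\big((\mathrm{End}\,\Psi(\tau,u))^{-1}\,\mathrm{End}(u)\big)\Big]. \tag{5.3}$$

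This map is continuous and satisfies (i). For $\tau>0$ the control inside the brackets belongs to the chosen class. This gives (iii), if we choose class (c) when $s\ge11$. By Propositions 4.4 and 3.3 the curve is a geodesic for every metric. It contains a regular arc, so it is not abnormal.

Suppose that it were normal for some metric, and parametrize it by arc length. It runs twice in succession through the same regular loop. The multiplier of a regular arc is unique. So the Hamiltonian trajectory has the same value at the ends of the two passages, and it is periodic from there on. The curve could then never leave that loop.

But it next follows the loop dilated by $2$ about the same base point. The projection of this second loop reaches twice as far from the projected base point. This contradiction proves (ii). □

**COROLLARY 5.4.** *Assume (5.1). Fix a metric on $S$ and points $p,p'\in G$. The geodesics from $p$ to $p'$ form a dense and contractible subset of $\Omega(p,p')$, and so do the geodesics which are not extremals. Every number greater than the distance from $p$ to $p'$ is the length of a geodesic from $p$ to $p'$ which is not an extremal.*

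PROOF. Put $g=p^{-1}p'$. The space $\Omega=\Omega(p,p')$ is contracted by
$$(a,u)\mapsto\big[(au)*\sigma(\mathrm{End}(au)^{-1}g)\big],\qquad0\le a\le1 .$$
Let $X$ be either of the two sets of geodesics. It contains $X_0=\Phi((0,1]\times\Omega)$, which is dense in $\Omega$. Within $X$, the homotopy $\Phi$ joins the identity to a map which factors through $\Omega$. So $X$ is contractible.

Length is continuous and unbounded on $\Omega$, and its infimum is the distance. Since $X_0$ is dense and connected, length takes every greater value on $X_0$. □

The next theorem shows that condition (5.1) is sharp.

**THEOREM 5.5.** *Let $s\le3$ or $(r,s)=(2,4)$, and let the metric be left-invariant. Then every geodesic is an extremal, and the geodesics are nowhere dense in every $\Omega(p,p')$.*

PROOF. We first recall why a shortest curve, parametrized by arc length, is analytic. We may assume that it starts at $1$. We use the Goh condition (AGRACHEV, BARILARI & BOSCAIN [2020, Chapter 12]): if a shortest curve is not normal, there is a covector $\lambda\ne0$ with

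$$\lambda(\mathrm{Ad}_{q(t)}v)=\lambda(\mathrm{Ad}_{q(t)}[v,v'])=0\qquad\text{for all }t\text{ and all }v,v'\in V. \tag{5.4}$$

Let $s\le3$. Replace $G$ by the subgroup generated by the span of the vectors $c(t)$. The curve is still shortest there, so we may assume that these vectors span $V$. If (5.4) held, then at $t=0$ it would show that $\lambda$ vanishes on the first two layers. It would then give $\lambda([c(t),[v,v']])=0$ for all $t$, so that $\lambda=0$. Hence the curve is normal in the subgroup, and therefore analytic.

Let $(r,s)=(2,4)$, and suppose that the curve is not normal. Put $Y=[e_1,e_2]$. By (5.4), the projection $c(t)$ lies in the zero set of
$$c\mapsto\lambda\big(Y+[c,Y]+\tfrac12[c,[c,Y]]\big).$$
This polynomial is not zero, because $\lambda$ vanishes on $V$ and the displayed brackets span the other layers.

Locally its zero set is a point, an analytic arc, or two crossing lines. In each case the end point of the lift of a path in this set, with given initial point, depends only on the end point of the path. A shortest curve therefore never retraces its projection. It follows the analytic arc, follows one line, or has a corner. Curves with corners are not shortest (HAKAVUORI & LE DONNE [2016]). So the curve is analytic.

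It follows that every geodesic is analytic in arc length. A short arc of it satisfies (2.2) for some nonzero $(\nu,\lambda)$, and by analytic continuation the whole geodesic does.

The set of controls which satisfy (2.2) for some nonzero pair is closed in $\mathcal U$, since the pairs can be normalized to a sphere. A loop which contains a regular arc and a corner does not satisfy (2.2): regularity forces $\nu\ne0$, and then the unit tangent would be continuous. Appending a small dilate of this loop to any curve shows that the closed set has empty interior in $\Omega(p,p')$. □

## 6. THE STATIONARITY PROBLEM

We return to the setting of BUS [1982], in which curves are smooth injective immersions and the action is the integral of a 1-form $\alpha$.

Say that stationarity for $\alpha$ is *local* if the following holds for every such admissible curve. Whenever the curve is stationary on each of finitely many closed subintervals whose relative interiors cover its domain, it is stationary on the whole domain.

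**THEOREM 6.1.** *Let $s\ge11$, and let $\alpha$ be a 1-form on $G$. Stationarity for $\alpha$ under the restriction $S$ is local if and only if $\alpha$ agrees on $S$ with an exact form.*

PROOF. If $\alpha$ agrees on $S$ with an exact form, then every admissible curve is stationary.

For the converse, let $X_i$ be the left-invariant field defined by $e_i$. Consider the fields $\tilde X_i=X_i+\alpha(X_i)\partial_z$ on $G\times\mathbb R$.

Suppose first that their Lie algebra spans the tangent space at no point. Then it spans a smooth involutive hyperplane field which is transverse to $\partial_z$ and invariant under translation in $z$. This field is $\ker(dz-\eta)$ for a closed 1-form $\eta$ on $G$. The form $\eta$ is exact, and it agrees with $\alpha$ on $S$.

Suppose now that the Lie algebra spans the tangent space at $(p,0)$. For curves starting at $p$, consider the smooth map
$$\widetilde{\mathrm{End}}(u)=\Big(p\,\mathrm{End}(u),\ \int\alpha\Big).$$
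By the accessibility argument of KRENER [1974], some composition of flows of $\tilde X_1,\tilde X_1+\tilde X_2,\dots,\tilde X_1+\tilde X_r$, applied to $(p,0)$, has full rank as a function of the flow times at a point where these times are positive. So $\widetilde{\mathrm{End}}$ is a submersion at a piecewise constant control with positive first component.

It is still a submersion at a sufficiently close rounded polygon $u$ with the smooth profile and positive first component. The curve of $u$ is a smooth injective immersion. By Propositions 4.4(c) and 3.3(ii), it is stationary on the members of a finite cover.

Smooth controls with compact support in $(0,1)$ are dense in $\mathcal U$. Hence $d_u\widetilde{\mathrm{End}}$ is onto on a finite-dimensional space of them. The implicit function theorem gives a smooth admissible variation with fixed end points along which $\int\alpha$ has derivative $1$. So the curve is not stationary. □

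## 7. CONCLUSIONS

On a free Carnot group with a left-invariant metric, local optimality implies the multiplier rule exactly when $s\le3$ or $(r,s)=(2,4)$. In all other cases it implies no condition at all that is closed in the $H^1$ topology. The intervals on which our curves are shortest become small as the approximation improves, so the result does not concern globally shortest curves.

We do not claim that step 11 is the least step for smooth geodesics without multipliers. Theorem 5.5 has been proved only for left-invariant metrics. The classification of the Carnot groups which are not free and have dense geodesics also remains open.

## APPENDIX: PROOF OF PROPOSITION 4.2

The components with $\varphi_i=0$ are covered by Lemma 3.2(iv). Put $w=x_1$ in the first case and $w=x_1+x_2$ in the second. In both cases $g=w-y^2$ vanishes on $\Gamma$, and
$$g^2dy=(w^2-2wy^2)\,dy+d(y^5/5).$$
The coefficient in parentheses has weight at most 3. So $\int g^2dy=0$ along every competitor, by (2.1). Along a competitor, $g$ equals $h_1$ or $h_1+h_2$. Lemma 3.2(i) therefore gives

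$$\|g\|\lesssim\delta^3,\qquad\sup|g|\lesssim\delta^2. \tag{A.1}$$

This settles the first case.

In the second case $\varphi_1=y_+^2$ and $\varphi_2=y_-^2$. Choose the primitives $A_i$ of $x_i\,dy$ so that on $\Gamma$ they equal $a_i(y)=y\varphi_i(y)/3$. Define
$$R=6A_1x_2+6A_2x_1-2yx_1x_2,\qquad\theta=R\,dw+3wx_1x_2\,dy .$$
Both coefficients of $\theta$ have weight at most 3, and both vanish on $\Gamma$. By (2.1), $\int\theta=0$ along every competitor.

Put $E_i=3A_i-yx_i$. Along a competitor, $E_i=3H_i-yh_i$ and
$$dR=10x_1x_2\,dy+2E_1dx_2+2E_2dx_1 .$$
Substituting $w=y^2+g$ in $\theta$ gives
$$\theta=d(12yA_1A_2+Rg)-(12A_1A_2+y^2x_1x_2)\,dy-g\,dR+3gx_1x_2\,dy .$$
The function $12yA_1A_2+Rg$ vanishes on $\Gamma$, and hence at the end points. Therefore

$$-\int(12A_1A_2+y^2x_1x_2)\,dy=\int g\,\big(7x_1x_2\,dy+2E_1dx_2+2E_2dx_1\big). \tag{A.2}$$

We estimate both sides in terms of
$$N=\big(\|H_1\|^2+\|yh_1\|^2\big)^{1/2}.$$

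*The left side.* Substitute $A_i=a_i+H_i$ and $x_i=\varphi_i+h_i$. We have $a_1a_2=\varphi_1\varphi_2=0$. Since $(y^2\varphi_i)'=12a_i$, the linear terms are exact:
$$(12a_iH_j+y^2\varphi_ih_j)\,dy=d(y^2\varphi_iH_j).$$
They integrate to zero. So the left side of (A.2) equals $-\int(12H_1H_2+y^2h_1h_2)\,dy$.

Now $h_2=g-h_1$, and $\|H_1+H_2\|\lesssim\|g\|\lesssim\delta^3$. Thus the left side equals

$$\int(12H_1^2+y^2h_1^2)\,dy+O(\delta^3N). \tag{A.3}$$

*The right side.* The derivatives $\dot x_i$ and $\dot y$ are bounded, and $\|E_i\|\lesssim N+\delta^3$. Moreover
$$x_1x_2=\varphi_1(g-h_1)+\varphi_2h_1+h_1g-h_1^2,$$
so that $|x_1x_2|\lesssim|yh_1|+|g|+h_1^2$. By (A.1), the right side of (A.2) is
$$O\big(\delta^3N+\delta^6+\delta^2\|h_1\|^2\big).$$
Lemma 3.2(ii) gives $\|h_1\|^2\lesssim\delta N+\delta^6$. Comparing with (A.3), we find
$$\int(12H_1^2+y^2h_1^2)\,dy\lesssim\delta^3N+\delta^6 .$$

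Apply Lemma 3.2(i) to $\sqrt{12}\,H_1$ and to $yh_1$, and add the two inequalities. This gives $N^2\lesssim\delta^3N+\delta^6$, and so $N\lesssim\delta^3$. By Lemma 3.2(ii), $\|h_1\|\lesssim\delta^2$. By (A.1), also $\|h_2\|\lesssim\delta^2$. Hence $\Gamma$ is stiff at $0$. □
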